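# Induction from Fallible Testimony

Claude

*Autonomous unpublished manuscript*

Pomatto and Sandroni distinguish confidence that data will reveal the existence of a law (Hume) from confidence that they will reveal which law (Goodman). This article asks which sources of data sustain each kind of confidence. The laws form a countable set closed under finite changes, such as the computable paths. Outcomes are reported by a fallible witness who has finitely many messages and errs independently across periods. Call induction robust if it survives the loss of a small fraction of the reports. We show that one witness can replace another, for robust induction and for every coherent view, if and only if her curve of relative entropies is everywhere at least as high. We then determine exactly which pairs of sets of witnesses can support the two kinds of robust induction for a single view. In this classification, σ-additivity excludes Goodman's skepticism and places no further restriction on Hume's.

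**1. Introduction.** We ask what a source of evidence must be like for induction to work. Pomatto and Sandroni (2018) study an agent, Bob, who holds a finitely additive probability over infinite binary sequences and regards countably many of them as laws. Bob is inductive in the sense of Hume if lawful data eventually convince him that some law holds. He is inductive in the sense of Goodman if, granted that some law holds, he eventually identifies it. Their Structure Theorem shows that the two properties together amount to σ-additivity on a small algebra.

Their agent sees every outcome exactly. Suppose instead that he hears about the outcomes from a witness who is sometimes wrong. An exception to a law no longer refutes it, since the exception may be a mistaken report. Conversely, real exceptions may hide among the mistakes. Whether Bob remains inductive now depends on both his view of the world and his witness.

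This raises two questions. When is one witness at least as good as another for induction, whatever Bob believes? And which sets of witnesses can be the ones that suffice for a given view?

Both are answered by one curve. Suppose that a law predicts the outcome $b$ over a stretch of time, while a rival holds that each prediction fails independently with probability $p$. The *detection curve* of a witness records, for each $b$ and $p$, the relative entropy between her reports under the rival and under the law, divided by $p^2$.

The Comparison Theorem shows that this curve ranks witnesses against all rivals, however complicated. For robust induction, an everywhere weakly higher curve is necessary and sufficient. Without robustness it is necessary, and a strictly higher curve is sufficient. For witnesses who only say yes or no, two inequalities settle the matter with no robustness requirement.

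The ranking is the same for Hume's problem and for Goodman's. It does not follow the amount of information transmitted: any given witness is beaten by one who almost never speaks but is reliable enough when she does.

The Testimony Theorem answers the second question. The witnesses under which a view is robustly inductive, in either sense, form an open and increasing set. There is no other restriction, and the sets for Hume and for Goodman can be chosen independently. The σ-additive views realize every such set for Hume, while for Goodman they are inductive under every witness. A last result shows that σ-additivity over the laws is equivalent to Goodman's induction through every deterministic instrument that tells the laws apart.

The article belongs to the debate on Bayesian orgulity begun by Belot (2013). Elga (2016), Nielsen (2021), and Khan, Pedersen, and Stinchcombe (2026) examine how convergence to the truth depends on the additivity of the prior. We examine how it depends on the source of the data.

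Mathematically, the closest work concerns hidden perturbations of independent noise (Kakutani 1948; Harris and Keane 1997; Levin, Pemantle, and Peres 2001). In particular, Berger and Peres (2013) show that relative entropy governs the detection of a random ray in a tree. They also give a $\chi^2$ condition under which a random path cannot be detected. Those two quantities correspond to the two ends of our curve. We show that the whole curve controls all distributions of perturbations at once, and that no finite set of its values does.

The work is also related to the comparison of experiments. Blackwell's (1953) order and the "less noisy" order of Körner and Marton (1977) both imply ours, and neither is implied by it. Mu et al. (2021) compare experiments through Rényi divergences when one fixed state is sampled many times, whereas here the state changes every period. To our knowledge the order below has not been characterized before. Two standard techniques enter the proofs: replacing a channel one coordinate at a time (see Polyanskiy and Wu 2017), and a truncation argument of the kind used for Wyner's (1975) soft covering.

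**2. Basic Concepts**

*2.1. Laws and Witnesses.* Let $\Omega=\{0,1\}^\infty$ be the set of paths. The finite history $\omega^t$ consists of the paths whose first $t$ outcomes are those of $\omega$. A *coherent view* is a finitely additive probability $P$ on the Borel subsets of $\Omega$. A set $A\subseteq\Omega$ of *laws* is fixed. Two paths are *variants* if they differ in finitely many periods. We assume throughout:

> **Assumption 1.** $A$ is countable.
>
> **Assumption 2.** $P(\{\omega\})>0$ for every $\omega\in A$, and $P(A^c)>0$.
>
> **Assumption 3.** Every variant of a law is a law. Some law $\omega^*$ has infinitely many 0s and infinitely many 1s.

The first two assumptions are those of Pomatto and Sandroni. The third strengthens their requirement that every finite history be compatible with a law. It holds for the eventually periodic paths and for the computable paths.

> **Definition 1.** A *witness* $W=(W_0,W_1)$ is a pair of distinct probability distributions, both with full support, on a finite set of messages.

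When the outcome is $b$, the witness draws her report from $W_b$, independently across periods. A path $x$ therefore induces the product measure $W_x=\prod_nW_{x_n}$ on sequences $y$ of reports. The *symmetric witness* $S^\varepsilon$, for $0<\varepsilon<1/2$, reports the outcome correctly with probability $1-\varepsilon$ and reverses it otherwise.

Bob knows $W$. After the first $t$ reports $y^t$, his belief in an event $E$ is

$$P(E\mid y^t)=\frac{\sum_hP(E\cap h)\,W_h(y^t)}{\sum_hP(h)\,W_h(y^t)}.$$

Here $h$ runs over the finite histories of length $t$, and $W_h(y^t)$ is the probability of the reports given $h$. Only finite sums occur, so σ-additivity is not needed.

*2.2. Induction under a Witness.*

> **Definition 2.** $P$ is *inductive in the sense of Hume under $W$* if, for every $\omega\in A$,
> $$P(A\mid y^t)\to1\quad W_\omega\text{-almost surely.}$$

No fallible witness can establish what happened in one given period. So we ask only that Bob identify the law from the present onward. Let $\omega_{>t}$ be the finite set of paths that agree with $\omega$ in every period after $t$.

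> **Definition 3.** $P$ is *inductive in the sense of Goodman under $W$* if, for every $\omega\in A$,
> $$P(\omega_{>t}\mid A,y^t)\to1\quad W_\omega\text{-almost surely.}$$

If reports were error free, these would be exactly the two axioms of Pomatto and Sandroni, because $\omega_{>t}\cap\omega^t=\{\omega\}$. A view that fails a definition is *skeptical* under $W$ in the corresponding sense.

For $0<q<1$, let $W[q]$ be the witness who reports as $W$ does with probability $q$, and otherwise sends a new, blank message.

> **Definition 4.** In either sense, $P$ is *robustly inductive under $W$* if it is inductive under $W[q]$ for some $q<1$.

**3. Orgulity and σ-Additive Views.** We begin with two facts that follow from classical results. We label these propositions and reserve the word theorem for new results. The first is a form of Doob's (1949) consistency theorem.

> **Proposition 1.** A σ-additive view is inductive in the sense of Goodman under every witness.

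The second follows from Kakutani (1948).

> **Proposition 2.** Some σ-additive view is skeptical in the sense of Hume under every witness.

The view in proposition 2 allows that $\omega^*$ fails in period $n$ with probability $1/(n+1)$, independently across periods. Under that hypothesis there are infinitely many exceptions and no law holds. Bob would discard the hypothesis if he saw $\omega^*$ directly. But the exceptions are too thinly spread to be told from errors, however rare errors are.

So σ-additivity no longer settles Hume's problem, and the quality of the witness matters even for conventional Bayesians.

**4. The Comparison of Witnesses.** For distributions on a finite set, write

$$D(Q\|Q')=\sum_y Q(y)\log\frac{Q(y)}{Q'(y)},\qquad \chi^2(Q\|Q')=\sum_y\frac{(Q(y)-Q'(y))^2}{Q'(y)}.$$

If the law predicts $b$ and fails with probability $p$, the report has distribution $W_{b,p}=(1-p)W_b+pW_{1-b}$.

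> **Definition 5.** The *detection curve* of $W$ is the function on $\{0,1\}\times[0,1]$ given by
> $$c_W(b,p)=\frac{D(W_{b,p}\|W_b)}{p^2}\quad(p>0),\qquad c_W(b,0)=\tfrac12\chi^2(W_{1-b}\|W_b).$$
> We write $V\succeq W$ if $c_V\ge c_W$ everywhere.

The curve is continuous and strictly positive, and $c_{W[q]}=q\,c_W$.

> **The Comparison Theorem.** Fix either sense of induction, and let $V$ and $W$ be witnesses.
>
> (i) Every view that is robustly inductive under $W$ is robustly inductive under $V$ if and only if $V\succeq W$.
>
> (ii) For every view that is inductive under $W$ to be inductive under $V$, it is necessary that $V\succeq W$. It is sufficient that $c_V(b,p)>c_W(b,p)$ for both $b$ and all $p\in(0,1]$.
>
> (iii) Suppose that $V$ and $W$ have two messages each. Every view that is inductive under $W$ is inductive under $V$ if and only if
> $$\chi^2(V_1\|V_0)\ge\chi^2(W_1\|W_0)\quad\text{and}\quad\chi^2(V_0\|V_1)\ge\chi^2(W_0\|W_1).$$

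Part (ii), applied to $W$ and $W[q]$, shows that robust induction implies induction.

The intuition for necessity is as follows. A rival claims that exceptions occur with density $p$ in one of $e^{rn}$ stretches of length $n$, without saying which. The true stretch supplies about $np^2c_W(b,p)$ units of evidence, and not knowing where to look costs $rn$ units. If $V$ is worse than $W$ at some point of the curve, then $r$ can be chosen so that $W$ exposes the rival and $V$ does not.

Sufficiency says that no rival is more discriminating than these. Given the reports from all other periods, any rival reduces in the remaining period to a single probability of an exception. So $W$ can be replaced by $V$ one period at a time.

Relative entropy cannot itself measure the progress of this replacement, since it may be infinite even when a rival is never refuted. We use Rényi divergences of order slightly below 1 instead. This is where the strict inequality enters.

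> **Remark 1.** For every witness $W$ and every $q\in(0,1)$, the witness $V=S^\delta[q]$ satisfies $c_V>c_W$ everywhere once $\delta$ is small enough.

This $V$ conveys at most $q$ bits per period, and $q$ is arbitrary. Thus a witness can be better for every coherent view while having far smaller Shannon capacity. She is then neither more informative in Blackwell's sense nor less noisy in the sense of Körner and Marton. The less noisy order compares the divergences between all pairs of mixtures of $W_0$ and $W_1$. For two-message witnesses it coincides with $\succeq$, as the proof of (iii) shows.

> **Remark 2.** For every finite subset of $\{0,1\}\times[0,1]$, there are witnesses $V$ and $W$ whose curves agree on that subset, and a σ-additive view that is inductive in the sense of Hume under $W$ but not under $V$.

In particular, relative entropy and $\chi^2$, taken in both directions, do not together rank witnesses.

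**5. The Axiomatization of Induction from Testimony.** We now fix the view and vary the witness. Call a set $\mathcal H$ of witnesses *increasing* if $W\in\mathcal H$ and $V\succeq W$ imply $V\in\mathcal H$. Call it *open* if it is open for the pseudometric $\max|c_V-c_W|$.

> **The Testimony Theorem.** Let $\mathcal H$ and $\mathcal G$ be sets of witnesses. The following are equivalent.
>
> (a) Some coherent view is robustly inductive in the sense of Hume exactly under the witnesses in $\mathcal H$, and in the sense of Goodman exactly under those in $\mathcal G$.
>
> (b) Both $\mathcal H$ and $\mathcal G$ are open and increasing.
>
> When these hold, the view can be chosen to be inductive in both senses for error-free data. It can be chosen σ-additive if and only if $\mathcal G$ contains every witness.

So monotonicity and continuity are the only constraints that coherence places on Bob's standards for testimony. The theorem also strengthens the separation between the two problems of induction. All admissible pairs occur among views that satisfy both of the original axioms. By the Structure Theorem of Pomatto and Sandroni, all these views are σ-additive on the algebra generated by the finite histories and the individual laws.

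> **Corollary 1.** Every view has critical error rates $\varepsilon_H,\varepsilon_G\in[0,1/2]$. It is inductive in the sense of Hume under $S^\varepsilon$ for $\varepsilon<\varepsilon_H$ and skeptical for $\varepsilon>\varepsilon_H$, and likewise for Goodman and $\varepsilon_G$. Every pair of critical rates occurs. The σ-additive views realize exactly the pairs with $\varepsilon_G=1/2$.

**6. Instruments and σ-Additivity.** By the Testimony Theorem, σ-additivity guarantees Goodman's induction under every witness. The converse fails: the construction in the appendix also gives views that are not σ-additive over the laws and have this property. A converse does hold if one report may depend on several outcomes.

An *instrument* is a continuous map $f:\Omega\to\Omega$. It is *faithful* if it is one-to-one on $A$. When the path is $\omega$, the first $t$ readings tell Bob that the path lies in $E_t=f^{-1}(f(\omega)^t)$. A view is inductive *through $f$* in the sense of Hume if $P(A\mid E_t)\to1$ for every $\omega\in A$. It is so in the sense of Goodman if $P(\{\omega\}\mid A\cap E_t)\to1$ for every $\omega\in A$.

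> **The Instrument Theorem.** A view is inductive in the sense of Goodman through every faithful instrument if and only if $P(A)=\sum_{\omega\in A}P(\{\omega\})$. No view is inductive in the sense of Hume through every faithful instrument.

The equality says that $P$ is σ-additive on the subsets of $A$. So confidence in identifying the law can be made independent of the instrument, and σ-additivity over the laws is exactly what this requires. Confidence that there is a law always depends on how the world is observed.

**7. Extensions.** The comparison applies beyond laws. In the setting of Berger and Peres (2013), a countable set of sites carries independent labels drawn from $W_0$, and the labels on a hidden random set are redrawn from $W_1$. Our proofs apply with $b=0$ alone. If $c_V(0,p)>c_W(0,p)$ for all $p\in(0,1]$, then every random set that can be detected with certainty under $W$ can be detected with certainty under $V$. If the reverse strict inequality holds at some $p$, then some random set can be so detected under $W$ and not under $V$.

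One boundary case remains open. Suppose that $V\succeq W$, that the curves touch at some $p>0$, and that one of the witnesses has more than two messages. Robust induction passes from $W$ to $V$ by part (i) of the Comparison Theorem. We do not know whether induction without robustness always does. We have also not treated correlated errors, or witnesses whose reliability Bob must learn.

## Appendix

**Preliminaries.** Unless stated otherwise, a measure is a finite σ-additive Borel measure. For a measure $\mu$ on $\Omega$, put $\mu W=\int W_x\,d\mu(x)$. Say that $W$ *separates* $\mu$ if $\mu W$ is singular to $W_\omega$ for every $\omega\in A$. A countable mixture with positive weights is separated if and only if each component is.

Given $\omega$, the likelihood ratio $L_t^\mu=\mu W(y^t)/W_\omega(y^t)$ is a nonnegative martingale under $W_\omega$. Its almost sure limit $L_\infty^\mu$ is the density of the absolutely continuous part of $\mu W$. So the limit is finite, and it vanishes almost surely exactly when $\mu W\perp W_\omega$. We use two further facts.

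(S) Suppose that, on some fixed infinite set of periods, $\mu$-almost every path differs from $\omega$ in every period. Then $\mu W\perp W_\omega$. To see this, pass to an infinite subset on which $\omega$ is constant and apply the law of large numbers.

(K) Two infinite products of probabilities are equivalent if their $n$th factors are equivalent, with likelihood ratio $\Lambda_n$, and $\sum_n(1-\mathbb E\sqrt{\Lambda_n})<\infty$ (Kakutani 1948). The $n$th term equals $\frac12\mathbb E(\sqrt{\Lambda_n}-1)^2$. It is therefore at most $\mathbb E|\Lambda_n-1|$, and at most $\mathbb E(\Lambda_n-1)^2$.

Given a view $P$, put $\pi=\sum_{\omega\in A}P(\{\omega\})\delta_\omega$. For finite histories $h$, define

$$\mu_H(h)=P(h\cap A^c),\qquad \mu_G(h)=P(h\cap A)-\pi(h).$$

Both are nonnegative and finitely additive on the algebra of clopen sets. By compactness they extend uniquely to measures, which we call the *residues* of $P$.

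> **Lemma 1.** $P$ is inductive under $W$ in the sense of Hume if and only if $W$ separates $\mu_H$. It is inductive under $W$ in the sense of Goodman if and only if $W$ separates $\mu_G$.

*Proof.* Fix $\omega\in A$, and let $\pi_t$ be the restriction of $\pi$ to the complement of $\omega_{>t}$. Since $\omega_{>t}$ is a finite set of laws, Bayes's rule gives

$$P(A^c\mid y^t)=\frac{L_t^{\mu_H}}{L_t^{\mu_H}+L_t^{\mu_G}+L_t^{\pi}},\qquad 1-P(\omega_{>t}\mid A,y^t)=\frac{L_t^{\mu_G}+L_t^{\pi_t}}{L_t^{\mu_G}+L_t^\pi}.$$

The denominators have finite limits, which are at least $P(\{\omega\})>0$. So it suffices to show that $L_t^{\pi_t}\to0$ almost surely.

For $t\ge s$ we have $\pi_t\le\pi_s$, so $\limsup_tL_t^{\pi_t}\le L_\infty^{\pi_s}$. By (S), laws that are not variants of $\omega$ contribute only to the singular part of $\pi_sW$. Hence $\mathbb E L_\infty^{\pi_s}$ is at most the $\pi$-mass of the variants of $\omega$ outside $\omega_{>s}$. This mass tends to 0 as $s\to\infty$. QED

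Next, fix $b$, write $\ell=W_{1-b}/W_b$, and take expectations under $W_b$, so that $\mathbb E\ell=1$. For $\alpha,p\in[0,1]$ define

$$c_W^\alpha(b,p)=\int_0^1(1-s)\,\mathbb E\big[(\ell-1)^2(1+sp(\ell-1))^{\alpha-2}\big]\,ds.\tag{A1}$$

This is strictly positive and jointly continuous in $(\alpha,p)$. Taylor's formula in $p$ gives $c_W^1=c_W$ and

$$\sum_yW_{b,p}(y)^\alpha W_b(y)^{1-\alpha}=1-\alpha(1-\alpha)p^2c_W^\alpha(b,p).\tag{A2}$$

> **Lemma 2.** Suppose that $c_V^\alpha\ge c_W^\alpha$ everywhere for some $\alpha\in(0,1)$. Then $V$ separates every measure that $W$ separates.

*Proof.* Fix a nonzero $\mu$, a law $\omega$, and a horizon $t$. For $0\le k\le t$, let $V$ report periods $1,\dots,k$ and let $W$ report periods $k+1,\dots,t$. Let $M_k$ and $N_k$ be the resulting measures on strings of $t$ reports, under $\mu$ and under $\omega$ respectively. Put

$$\Gamma_k=\sum_{y^t}M_k(y^t)^\alpha N_k(y^t)^{1-\alpha}.$$

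The schemes $k-1$ and $k$ differ only in period $k$. Let $b=\omega_k$, and fix the reports $z$ from the other periods. Let $a(z)$ be their mass under $\mu$, and $n(z)$ their probability under $\omega$. Let $p(z)$ be the conditional probability under $\mu$, given $z$, that $x_k\ne b$. None of these numbers depends on who reports period $k$.

By conditional independence, for a report $y$ in period $k$,

$$M_{k-1}(z,y)=a(z)W_{b,p(z)}(y),\qquad N_{k-1}(z,y)=n(z)W_b(y).$$

The same formulas hold for $M_k$ and $N_k$ with $V$ in place of $W$. By (A2),

$$\Gamma_{k-1}-\Gamma_k=\alpha(1-\alpha)\sum_za(z)^\alpha n(z)^{1-\alpha}p(z)^2\,(c_V^\alpha-c_W^\alpha)(b,p(z))\ge0.$$

Thus $\Gamma_t\le\Gamma_0$. That is, $\mathbb E[(L_t^\mu)^\alpha]$ is no larger for $V$ than for $W$.

For either witness, the variables $(L_t^\mu)^\alpha$ are bounded in $L^{1/\alpha}$ and hence uniformly integrable. So their expectations converge to $\mathbb E[(L_\infty^\mu)^\alpha]$. If this limit is zero for $W$, it is zero for $V$. QED

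> **Lemma 3.** If $c_V(b,p)>c_W(b,p)$ for both $b$ and all $p\in(0,1]$, then $c_V^\alpha\ge c_W^\alpha$ everywhere for all $\alpha<1$ close enough to 1.

*Proof.* Fix $b$, and let $m_k^W=\mathbb E(\ell-1)^k$. For small $p$, (A1) expands as

$$c_W^\alpha(b,p)=\sum_{k\ge0}\binom{\alpha-2}{k}\frac{m^W_{k+2}}{(k+1)(k+2)}\,p^k.$$

For $\alpha\in[0,1]$, the binomial coefficient has sign $(-1)^k$ and absolute value between 1 and $k+1$.

The curves differ for small $p>0$, so there is a least $k$ with $m^V_{k+2}\ne m^W_{k+2}$. Hence, for a constant $d\ne0$ and uniformly in $\alpha\in[0,1]$,

$$c_V^\alpha(b,p)-c_W^\alpha(b,p)=p^k\left[\binom{\alpha-2}{k}d+O(p)\right].$$

The hypothesis, which concerns $\alpha=1$, forces $(-1)^kd>0$. So there is $p_0\in(0,1)$ such that the difference is nonnegative for all $\alpha\in[0,1]$ and all $p\le p_0$.

On the compact interval $[p_0,1]$ the difference is strictly positive at $\alpha=1$. By uniform continuity it remains positive for $\alpha$ near 1. QED

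The next lemma supplies rivals that are hidden from a prescribed set of witnesses and from no others.

> **Lemma 4.** Let $\mathcal U$ be a countable, possibly empty, set of witnesses. There is a nonatomic probability measure $\nu$ such that a witness $V$ fails to separate $\nu$ if and only if $U\succeq V$ for some $U\in\mathcal U$.

*Proof.* The uniform measure on $\Omega$ is separated by every witness $V$. Indeed, it produces independent reports with distribution $(V_0+V_1)/2$, which differs from both $V_0$ and $V_1$, and the law of large numbers applies as in (S). It therefore suffices to construct a measure $\nu_U$ for a single witness $U$. We can then mix the uniform measure and the $\nu_U$, $U\in\mathcal U$, with positive weights.

*Step 1: a set of periods.* We choose a set $T$ of periods with two properties:

- $\omega^*$ takes each of its two values infinitely often on $T$.
- Every law that is not a variant of $\omega^*$ differs from $\omega^*$ infinitely often outside $T$.

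To do so, list those laws, repeating each infinitely often, and select an increasing sequence of periods in stages. At stage $k$, put into $T$ one period where $\omega^*$ is 0 and one where it is 1. Then keep out of $T$ one period where the $k$th listed law differs from $\omega^*$. If there are no such laws, omit this last step.

*Step 2: the measure.* Let $(b_n,p_n)$ be a sequence of pairs, with $p_n\in(0,1]$ rational, in which every such pair occurs infinitely often. Put

$$r_n=D(U_{b_n,p_n}\|U_{b_n}),\qquad K_n=\lceil\exp(nr_n+n^{3/4})\rceil.$$

*Level $n$* consists of $K_n$ blocks. Each block is a set of $n$ periods in $T$ at which $\omega^*$ equals $b_n$. All blocks, at all levels, are disjoint.

Independently at each level, choose one block uniformly. Reverse each outcome of $\omega^*$ in that block independently with probability $p_n$. Leave all other outcomes unchanged, and let $\nu_U$ be the distribution of the resulting path. It is nonatomic, because at the infinitely many levels with $p_n=1$ each configuration has probability at most $1/K_n\le1/2$.

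Let $V$ be any witness. By (S) and step 1, $\nu_UV\perp V_\omega$ for every law $\omega$ that is not a variant of $\omega^*$. For a variant, $V_\omega$ is equivalent to $V_{\omega^*}$. So $V$ separates $\nu_U$ exactly when $\nu_UV\perp V_{\omega^*}$.

Both of these measures are products over the levels and the unused periods, and they agree on the unused periods. At level $n$ the likelihood ratio is

$$\Lambda_n=\frac1{K_n}\sum_{j=1}^{K_n}Z_j,\qquad Z_j=\prod_{i\in\text{block }j}\frac{V_{b_n,p_n}(y_i)}{V_{b_n}(y_i)}.$$

Under $V_{\omega^*}$ the $Z_j$ are independent with mean 1. Given that block $j$ is the chosen one, $\log Z_j$ is a sum of $n$ independent terms with mean $D(V_{b_n,p_n}\|V_{b_n})$. These terms are bounded in absolute value by $C=\max_y|\log(V_1(y)/V_0(y))|$.

*Step 3: if $U\succeq V$, then $V$ does not separate $\nu_U$.* Put $\tau=\exp(nr_n+n^{3/4}/2)$, and take expectations under $V_{\omega^*}$. The quantity $\mathbb E[Z_j\mathbf 1_{\{Z_j>\tau\}}]$ is the probability that $Z_j>\tau$ given that block $j$ is chosen. The mean of $\log Z_j$ in that case is at most $nr_n$, so Hoeffding's (1963) inequality gives

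$$\mathbb E[Z_j\mathbf 1_{\{Z_j>\tau\}}]\le\exp(-\sqrt n/(8C^2)).$$

The truncated average $K_n^{-1}\sum_jZ_j\mathbf 1_{\{Z_j\le\tau\}}$ has variance at most $\tau/K_n\le\exp(-n^{3/4}/2)$. Therefore

$$\mathbb E|\Lambda_n-1|\le2\exp(-\sqrt n/(8C^2))+\exp(-n^{3/4}/4).$$

The right side is summable. By (K), $\nu_UV$ is equivalent to $V_{\omega^*}$.

*Step 4: otherwise, $V$ separates $\nu_U$.* By continuity there are $b$ and a rational $p\in(0,1]$ such that

$$r=D(U_{b,p}\|U_b)<D(V_{b,p}\|V_b).$$

Choose $r'$ strictly between these two numbers. Along the levels with $(b_n,p_n)=(b,p)$, consider the event $\{\max_jZ_j\ge e^{nr'}\}$.

Under $V_{\omega^*}$, Markov's inequality bounds its probability by $K_ne^{-nr'}$, which tends to 0. Under $\nu_UV$, its probability tends to 1 by the law of large numbers in the chosen block. Hence the two measures are singular. QED

> **Lemma 5.** Let $\nu_H$ and $\nu_G$ be nonatomic probability measures. Some view has residues $\nu_H/3$ and $\nu_G/3$. Some σ-additive view has residues $\nu_H/2$ and 0. Both views are inductive in both senses for error-free data.

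*Proof.* Let $\pi_0$ be a probability measure concentrated on $A$ that charges every law. Since $\nu_H(A)=0$, the view $(\pi_0+\nu_H)/2$ has the second pair of residues.

For the first pair we adapt the mixtures used by Pomatto and Sandroni for their Separation Theorem. Every finite history $h$ contains infinitely many laws, so we can choose laws $a_h\in h$ that are all distinct. Put

$$R_t=\sum_{h\text{ of length }t}\nu_G(h)\,\delta_{a_h},$$

and let $R(E)$ be the limit of $R_t(E)$ along a fixed free ultrafilter. Then $R$ is finitely additive, $R(A)=1$, and $R(h)=\nu_G(h)$ for every finite history $h$. Each law is charged by at most one $R_t$, so $R$ vanishes on singletons. The view $(\pi_0+\nu_H+R)/3$ therefore has the required residues.

Both views satisfy assumption 2. Since $\nu_H$ and $\nu_G$ are nonatomic, both views satisfy $P(\omega^t)\to P(\{\omega\})$ for every $\omega\in A$. So $P(\{\omega\}\mid\omega^t)\to1$, which implies both error-free axioms. QED

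**Proof of the Comparison Theorem.** *Necessity in (i) and (ii).* Suppose that $V\succeq W$ fails. Then $V\succeq W[q]$ also fails for $q$ near 1. Apply lemma 4 with $\mathcal U=\{V\}$, and use the resulting measure for both residues in lemma 5.

By lemma 1, this view is inductive in both senses under $W$ and under $W[q]$. It is skeptical in both senses under $V$ and under every $V[q']$.

*Sufficiency in (ii).* Combine lemmas 3, 2, and 1.

*Sufficiency in (i).* Suppose that $V\succeq W$ and that $P$ is inductive under $W[q]$. For $q<q'<1$ we have $c_{V[q']}=q'c_V>qc_W=c_{W[q]}$. By (ii), $P$ is inductive under $V[q']$.

*Part (iii).* The two inequalities are the condition $c_V\ge c_W$ at $p=0$, so they are necessary by (ii). For sufficiency, define

$$J_W(b,r)=\mathbb E\frac{(\ell-1)^2}{1+r(\ell-1)}=\sum_y\frac{(W_1(y)-W_0(y))^2}{W_{b,r}(y)},$$

and note that $J_W(1,r)=J_W(0,1-r)$. Call the two messages 0 and 1, and put $\theta=W_1(1)-W_0(1)$ and $m=W_0(1)+\theta r$. Then

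$$J_W(0,r)=\frac{\theta^2}{m(1-m)}.\tag{A3}$$

So $r^2+1/J_W(0,r)$ is affine in $r$, and hence so is $1/J_W(0,r)-1/J_V(0,r)$. The two assumed inequalities say that this last function is nonnegative at $r=0$ and $r=1$. Therefore $J_V\ge J_W$ everywhere. This is the $\chi^2$ form of the less noisy order (Makur and Polyanskiy 2018).

Now put $z=1+p(\ell-1)$, so that $\mathbb Ez=1$. For $u>0$,

$$\frac1{1+u}-\mathbb E\frac z{z+u}=\frac u{(1+u)^2}\,\mathbb E\frac{(z-1)^2}{z+u}=\frac{up^2}{(1+u)^3}\,J_W\Big(b,\frac p{1+u}\Big).$$

Integrate against $u^{-1/2}du$. The integral $\int_0^\infty z(z+u)^{-1}u^{-1/2}du$ is a fixed positive multiple of $\sqrt z$. So $1-\mathbb E\sqrt z$ is an integral of values of $J_W$ against positive weights that do not depend on the witness. By (A2), and by continuity at $p=0$, we get $c_V^{1/2}\ge c_W^{1/2}$. Lemmas 2 and 1 complete the proof. QED

**Proof of the Testimony Theorem.** *(a) implies (b).* Fix either sense, and suppose that $P$ is inductive under $W[q]$. Choose $q'\in(q,1)$. If $c_V>(q/q')c_W$ everywhere, then $P$ is inductive under $V[q']$ by part (ii) of the Comparison Theorem.

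The witnesses $V$ satisfying this inequality include all $V\succeq W$. Since $\min c_W>0$, they also include a neighborhood of $W$. So the set of witnesses under which $P$ is robustly inductive is increasing and open.

*(b) implies (a).* The space of continuous functions on $\{0,1\}\times[0,1]$ is separable. So the complement of $\mathcal H$ has a countable dense subset $\mathcal U$. Let $\nu_H$ be the measure that lemma 4 assigns to $\mathcal U$. We claim that $W\in\mathcal H$ if and only if some $W[q]$ separates $\nu_H$.

Suppose that $W\in\mathcal H$. By openness, $W[q]\in\mathcal H$ for some $q<1$. Since $\mathcal H$ is increasing and disjoint from $\mathcal U$, no $U\in\mathcal U$ satisfies $U\succeq W[q]$. So $W[q]$ separates $\nu_H$.

Suppose that $W\notin\mathcal H$, and let $q<1$. By density, some $U\in\mathcal U$ has $\max|c_U-c_W|<(1-q)\min c_W$. Then $U\succeq W[q]$, so $W[q]$ does not separate $\nu_H$. This proves the claim.

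Construct $\nu_G$ from $\mathcal G$ in the same way. Lemmas 5 and 1 give a view as in (a) that is inductive in both senses for error-free data.

If $\mathcal G$ contains every witness, use instead the σ-additive view of lemma 5. Conversely, a σ-additive view has $\mu_G=0$, so its set $\mathcal G$ contains every witness by lemma 1. QED

**Proof of the Instrument Theorem.** Let $f$ be faithful and let $\omega\in A$. The clopen sets $E_t$ decrease to $F=f^{-1}(f(\omega))$, and $F\cap A=\{\omega\}$. Therefore

$$P(A\cap E_t)\to P(\{\omega\})+\mu_G(F),\qquad P(A^c\cap E_t)\to\mu_H(F).$$

So Goodman's condition holds at $\omega$ exactly when $\mu_G(F)=0$, and Hume's holds exactly when $\mu_H(F)=0$. The total masses of the residues are

$$\mu_G(\Omega)=P(A)-\sum_{\omega\in A}P(\{\omega\}),\qquad\mu_H(\Omega)=P(A^c)>0.$$

It remains to show that every nonzero measure $\mu$ charges $f^{-1}(f(\omega))$ for some faithful $f$ and some law $\omega$.

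There is a closed set $F$ that contains exactly one law and has $\mu(F)>0$. If $\mu$ charges a law, take that law alone. Otherwise, take a compact subset of $A^c$ of positive measure and add any one law.

List the finite histories disjoint from $F$ as $h_1,h_2,\dots$, and let the $n$th coordinate of $f(x)$ indicate whether $x\in h_n$. The map $f$ is continuous, equals $(0,0,\dots)$ exactly on $F$, and is one-to-one outside $F$. So it is faithful and has $F$ as the required fiber. QED

**Proof of Other Results in the Text**

*Proof of Proposition 1.* A σ-additive view has $\mu_G=0$. Apply lemma 1. QED

*Proof of Proposition 2.* Let $\nu_H$ reverse the $n$th outcome of $\omega^*$ with probability $1/(n+1)$, independently across $n$. It is nonatomic, since $\prod_nn/(n+1)=0$. For any witness $W$, the $\chi^2$ divergence between the $n$th factors of $\nu_HW$ and $W_{\omega^*}$ is $O(n^{-2})$. By (K) the two measures are equivalent. Apply lemmas 5 and 1. QED

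*Proof of Remark 1.* By (A1), $c_V(b,p)=\int_0^1(1-s)J_V(b,sp)\,ds$. By (A3), $J_{S^\delta}(b,r)\ge(1-2\delta)^2/(\delta+r)$. Hence, for $V=S^\delta[q]$ and all $(b,p)$,

$$c_V(b,p)\ge q(1-2\delta)^2\int_0^1\frac{1-s}{\delta+s}\,ds.$$

The right side tends to infinity as $\delta\to0$, while $c_W$ is bounded. QED

*Proof of Remark 2.* Here let $\ell=W_1/W_0$. For each $(b,p)$, the number $c_W(b,p)$ is the $W_0$-expectation of a function $\phi_{b,p}(\ell)$ that does not depend on $W$. Differentiation gives

$$\phi_{0,p}''(\ell)=\frac1{1-p+p\ell},\qquad\phi_{1,p}''(\ell)=\frac1{\ell^2\,(p+(1-p)\ell)}.$$

Choose $p^*\in(0,1)$ so that the pole of $\phi_{0,p^*}''$ is not a pole of $\phi_{b,p}''$ for any of the finitely many given pairs. Then, on $(0,\infty)$, the function $\phi_{0,p^*}$ is not in the span of $1$, $\ell$, and the given $\phi_{b,p}$. So some finitely supported signed measure $\eta$ on $(0,\infty)$ annihilates that span and has $\int\phi_{0,p^*}\,d\eta>0$.

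Choose a finitely supported probability $\rho$ on $(0,\infty)$, with mean 1, whose support contains that of $\eta$. For small $s>0$, put $W_0=\rho+s\eta$ and $V_0=\rho-s\eta$. Put $W_1(\ell)=\ell\,W_0(\ell)$ and $V_1(\ell)=\ell\,V_0(\ell)$.

These are witnesses. Their curves agree on the given pairs, and $c_V(0,p^*)<c_W(0,p^*)$. Apply lemma 4 with $\mathcal U=\{V\}$, followed by the σ-additive case of lemma 5 and by lemma 1. QED

*Proof of Corollary 1.* By (A3), $1/J_{S^\varepsilon}(b,r)=(r+\kappa)(1-r+\kappa)$, where $\kappa=\varepsilon/(1-2\varepsilon)$. So the curve of $S^\varepsilon$ is strictly decreasing in $\varepsilon$ at every point. Part (ii) of the Comparison Theorem then gives the critical rates.

To realize a rate $\varepsilon_H$, apply lemma 4 to the witnesses $S^\varepsilon$ with $\varepsilon\in(\varepsilon_H,1/2)$ rational. Do the same for $\varepsilon_G$, and use lemmas 5 and 1. The claim about σ-additive views follows from proposition 1 and the σ-additive case of lemma 5. QED
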